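# Optimal Settling Time of Rate-Limited Nash Equilibrium Seeking for Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly $N$ players with scalar actions can reach the Nash equilibrium of a strongly monotone game with condition number $\kappa\ge2$. Each action changes at rate at most $v$ and starts within distance $R$ of its equilibrium value. The costs are observed only locally along the action trajectory. Put $\Lambda=\ln(N\kappa)$. We prove that the least worst-case settling time over all algorithms has order $\min\{N,\Lambda\}R/v$. If $\Lambda$ is large, $N\ge\Lambda^{14}$ and $\kappa\ge\Lambda^5$, it equals $(2\Lambda+O(\ln\Lambda))R/v$, and sign-gradient play with a linear leak attains this value. In the same range, a sufficiently large polynomial number of auxiliary observation points, subject to the same rate bound, reduces the leading constant from 2 to exactly 1. Two examples show that the algorithm of Fang, Lü and Wen can need time polynomial in $\kappa$ or in $N$.

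**AMS subject classifications:** 91A10, 93D40, 90C60

**Key words:** Nash equilibrium, finite-time convergence, bounded update rate, lower bound, distributed algorithm.

## 1 Introduction

In a non-cooperative game, each player controls one part of a decision vector on which all the costs depend. A Nash equilibrium seeking algorithm steers this vector to a point from which nobody wishes to deviate alone. When the actions are physical quantities, their rates of change are limited and the time of arrival is a natural measure of performance.

Ye [2] obtained asymptotic convergence with bounded inputs. Fang, Lü and Wen [1] combined a rate-bounded gradient law with a signum estimator and obtained convergence in finite time. They asked how much further the convergence could be accelerated. Fixed-time and prescribed-time designs [3,4] do not answer this question under a rate limit, since their speeds must grow with the initial error. Consider $N$ players, condition number $\kappa$, rate bound $v$ and initial error at most $R$ per player. With exact estimates, the proof of [1, Theorem 4.1] gives the settling time $N\kappa R/v$, whereas players who knew the equilibrium would need only $R/v$.

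Several neighboring problems have been studied. The path-length bounds of [5] concern particular gradient methods. Oracle lower bounds [6,7] count gradient evaluations, which are free in continuous time. The closest work that covers all algorithms is on convex body chasing, where the optimal competitive ratio in the maximum norm is $N$ [8,9]. This implies the upper bound $NR/v$ for our problem, but it does not account for the conditioning of the game.

We determine the optimal time for strongly monotone games with scalar actions and $\kappa\ge2$. The costs may be observed only near $M$ points, each moving at rate at most $v$, one of which is the action profile. Let $\tau_M$ be the least worst-case settling time in units of $R/v$, and let $\Lambda=\ln(N\kappa)$. We prove that
$$\tfrac1{11}\min\{N,\Lambda\}\le\tau_1\le\min\{N,10\Lambda\}.$$
If $\Lambda$ is large, $N\ge\Lambda^{14}$ and $\kappa\ge\Lambda^5$, we also find the leading constants:
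$$\tau_1=2\Lambda+O(\ln\Lambda),\qquad \tau_M=\Lambda+O(\ln\Lambda)\quad\text{for }5\Lambda\le\ln M\le\Lambda^{3/2}.$$
This range includes $\kappa=N^a$ for every fixed $a>0$ and all large $N$.

The lower bounds are the main contribution. They allow unlimited communication and computation. Their proofs build on the adversarial choice of cube faces [8], and on hiding random affine functions under a smoothed maximum [6,7]. The constant 2 needs an additional device, which reveals the next group of players only after they have been drawn to the wrong side of the cube.

The matching law is the continuous-time Frank–Wolfe, or linearized best-response, dynamics on a cube. Its Lyapunov function and the finite-time argument come from the theory of best-response dynamics [10–12]. Its interpretation as sign descent with weight decay is also known [13]. What we add is that its settling time is optimal to leading order in the range above.

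Section 2 defines the class of algorithms. Section 3 proves the lower bounds, and Section 4 gives algorithms that match them. Section 5 compares the optimal law with that of [1], and Section 6 lists what remains open.

## 2 Preliminaries and problem formulation

### 2.1 Basic notations and known results

For $z\in\mathbb R^N$, let $\bar z$ be the mean of its entries and $\bar z_S$ their mean over an index set $S$. The all-ones vector is $1_N$, and $s_+=\max\{s,0\}$. The map $\operatorname{Sign}$ acts componentwise, with $\operatorname{Sign}(0)=[-1,1]$. Solutions of differential inclusions are absolutely continuous, and statements about them apply to every solution.

We use three published results.

**Lemma 2.1** ([1, Theorem 3.1 and its proof]). *Let $a_{ij}$ be the weights of a connected undirected graph on $N\ge2$ nodes. Suppose that $\|\dot x\|_2\le\mu$ and*
$$\dot y_{ij}\in-\delta_i\operatorname{Sign}\Big(\sum_k a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big),\tag{2.1}$$
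*where $\delta=\min_i\delta_i>\sqrt N\mu$. Then every estimate $y_i=(y_{ij})_j$ equals $x$ from the time*
$$T_e=C\,\|y(0)-1_N\otimes x(0)\|_2/(\delta-\sqrt N\mu)$$
*onward, where $C$ depends only on the graph.*

**Lemma 2.2** ([14]). *Draw $n$ numbers without replacement from a finite list in $[-B,B]$. Their mean differs from the mean of the list by more than $\epsilon$ with probability at most $2\exp(-n\epsilon^2/(2B^2))$.*

**Lemma 2.3** ([9, Theorem 1.1]). *In any $N$-dimensional normed space, there is an online rule that starts at $p_0=0$, receives nonempty closed convex sets $C_1,C_2,\dots$, and chooses $p_k\in C_k$. For every $n$, its movement $\sum_{k\le n}\|p_k-p_{k-1}\|$ is at most $N$ times the least movement possible with $C_1,\dots,C_n$ known in advance.*

### 2.2 Problem formulation

Player $i$ has action $x_i\in\mathbb R$ and cost $f_i\in C^2(\mathbb R^N)$. Write $\Gamma_i=\partial f_i/\partial x_i$ and $H=\partial\Gamma/\partial x$.

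**Assumption 2.1.** For all $x$, $H(x)+H(x)^T\ge2mI$ and $\|H(x)\|_2\le L$, where $m>0$ and $\kappa=L/m\ge2$.

The first inequality is Assumption 4.1 of [1]. The game has a unique Nash equilibrium $x^*$, which is the zero of $\Gamma$, and
$$(x-x^*)^T\Gamma(x)\ge m\|x-x^*\|_2^2,\qquad \|\Gamma(x)\|_1\le NL\|x-x^*\|_\infty.\tag{2.2}$$
We place the origin at the initial action profile.

**Assumption 2.2.** $\|x^*\|_\infty\le R$.

A *probe* is a path $z:[0,\infty)\to\mathbb R^N$ that is $v$-Lipschitz in $\|\cdot\|_\infty$. A *run* consists of $M$ probes, the first of which is the action profile $x$.

**Definition 2.1.** An *$M$-probe algorithm* assigns a nonempty set of runs to each game satisfying Assumptions 2.1 and 2.2, subject to two conditions.

1. All runs of all games have the same initial points. These lie in $[-R,R]^N$, and $x(0)=0$.
2. Let $Z$ be a run of one game. Suppose the costs of a second game agree with those of the first on an open set containing all points visited by $Z$ during $[0,t]$. Then the second game has a run that agrees with $Z$ on $[0,t]$.

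The settling time of a run is $\inf\{t:x(s)=x^*\text{ for all }s\ge t\}$. Define
$$\tau_M=\frac vR\ \inf_{\text{algorithms}}\ \sup_{\text{games, runs}}\ (\text{settling time}).$$
By rescaling, $\tau_M$ depends only on $M$, $N$ and $\kappa$.

**Remark 2.1.** An algorithm may know $m,L,R$, share all observations instantly, and use derivatives of every order at the probes. Some restriction on where costs are examined is necessary, since otherwise the players could compute $x^*$ before moving.

The algorithms of [1], with initial estimates in $[-R,R]^N$, have the $N+1$ probes $x,y_1,\dots,y_N$. Here $v$ is the largest action or estimator rate. If the initial estimates are exact and the gains satisfy Lemma 2.1, then $y_i\equiv x$. They are then one-probe algorithms, with $v$ the largest action rate.

## 3 Lower bounds for rate-limited Nash equilibrium seeking

Throughout this section, $m=R=v=1$. We first give a bound for all $N$ and $\kappa$, and then a sharp bound for large values.

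**Theorem 3.1.** *For all $N\ge1$ and $\kappa\ge2$, $\tau_1\ge\frac1{11}\min\{N,\Lambda\}$.*

*Proof.* Let $q=\min\{\lfloor N/2\rfloor,\lfloor\log_{100}(\kappa/2)\rfloor\}$. Let $p\ge0$ be the largest integer with $\sum_{j=0}^p100^j\le\lceil N/2\rceil$, and put $K=p+q$. Choose disjoint groups of players $B_0,\dots,B_K$ with sizes and weights
$$n_k=100^{(p-k)_+},\qquad \beta_k=100^{\min\{q,K-k\}}.$$
Thus $\beta_kn_k=100^{K-k}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.6]$ and satisfies $\chi(1)=1$ and $|\chi'|\le3$. For signs $\sigma_i\in\{-1,1\}$, set
$$u_k(x)=\frac1{n_k}\sum_{i\in B_k}\sigma_ix_i,\qquad f_i(x)=\frac34\beta_k\Big(x_i-\sigma_i\prod_{j<k}\chi(u_j(x))\Big)^2\quad(i\in B_k).$$
Each remaining player has weight 1 and cost $\frac34x_i^2$.

Let $Q$ be the diagonal matrix of weights. Then $H=\frac32Q^{1/2}(I-E)Q^{1/2}$, where $E$ is strictly block lower triangular. Its $(k,j)$ block has norm at most
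$$3\sqrt{\beta_kn_k/(\beta_jn_j)}=3\cdot10^{j-k}.$$
Summing over block diagonals gives $\|E\|_2\le1/3$. Hence $H+H^T\ge2I$ and $\|H\|_2\le2\cdot100^q\le\kappa$. The equilibrium equals $\sigma_i$ on the groups and 0 elsewhere, so both assumptions hold.

Fix an algorithm all of whose runs settle. For $k=0,\dots,K$, we construct signs, a run $x$ and a time $t_k\ge k/2$ such that
$$u_k(x(t_k))\le0,\qquad \min_{j\le k}u_j(x(t))\le\tfrac12\quad(0\le t\le t_k).$$
For $k=0$, take $t_0=0$ and any signs and run.

Given these objects for $k<K$, let $t_{k+1}$ be the first time after $t_k$ at which $\min_{j\le k}u_j=1/2$. It exists because every $u_j(x^*)=1$, and the rate bound gives $t_{k+1}\ge t_k+1/2$. Up to that time the run lies in the open set $\{\min_{j\le k}u_j<0.6\}$, where no cost depends on the signs in $B_{k+1}$. Change these signs so that $u_{k+1}(x(t_{k+1}))\le0$. By Definition 2.1, the new game has a run with the same history up to $t_{k+1}$. This completes the induction, and the last run cannot settle before $1+K/2$.

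If $q=\lfloor N/2\rfloor$, then $1+K/2\ge N/4$. Otherwise $\kappa<2\cdot100^{q+1}$ and $N<2\cdot100^{p+2}/99$, so
$$\Lambda<\ln5+(K+2)\ln100<11(1+K/2).\qquad\square$$

For the rest of the section, suppose that
$$\Lambda\ge\Lambda_0,\qquad N\ge\Lambda^{14},\qquad\kappa\ge\Lambda^5,\tag{3.1}$$
where $\Lambda_0$ is a sufficiently large absolute constant. Define
$$\theta=\Lambda^{-2},\qquad\rho=e^{-1/\Lambda},\qquad K=\lfloor\Lambda(\Lambda-17\ln\Lambda)\rfloor,\qquad w_0=\theta N\kappa/4,$$
$$w_k=N\kappa\Lambda^{-7}\rho^k,\qquad n_k=\Big\lceil\Lambda^8+\frac{4w_k}{\theta\kappa}\Big\rceil\qquad(1\le k\le K).$$
We have $K\le\Lambda^2$, $w_K\ge\Lambda^{10}$, $w_0\ge4w_1/\theta$ and $\sum_{k\ge1}\rho^k\le\Lambda$. Consequently,
$$\sum_{k=1}^Kn_k\le2\Lambda^{10}+\frac{4N}{\Lambda^4}\le\frac{6N}{\Lambda^4},\qquad \sum_{k=1}^K\frac{n_k}{w_k}\le\frac{2\Lambda^8(1+\Lambda)}{w_K}+\frac{4\Lambda^4}{\kappa}\le\frac8\Lambda.\tag{3.2}$$

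Let $S_1,\dots,S_K$ be disjoint sets of players with $|S_k|=n_k$, and put
$$d(x)=|1-\bar x|,\qquad e_0(x)=d(x)-\theta,\qquad e_k(x)=1+\bar x_{S_k}.$$
These functions are convex and 1-Lipschitz in $\|\cdot\|_\infty$. For $1\le k\le K$, define
$$\Psi_k(x,s)=s+\sum_{j=0}^k\frac{(w_je_j(x)-s)_+^2}{2\theta w_j},\qquad F_k(x)=\min_{s\ge0}\Psi_k(x,s),$$
$$P_k(x)=\tfrac12\|x-1_N\|_2^2+(F_k*\varphi)(x).\tag{3.3}$$
Here $\varphi$ is an even smooth probability density supported in $[-\zeta,\zeta]^N$, with $0<\zeta\le\theta/2$. In the *game $P_k$*, every player has cost $P_k$.

The function $F_k$ is a smoothed maximum of 0 and the terms $w_je_j$. The term $j=0$ hides undiscovered groups unless the average action is close to $+1$. The other terms ask the groups, one after another, to move toward $-1$.

**Lemma 3.1.** *For sufficiently small $\zeta$, independent of $k$ and of the sets, each game $P_k$ satisfies Assumptions 2.1 and 2.2. Its equilibrium satisfies $d<\theta$ and $e_k<\theta$.*

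*Proof.* The function $\Psi_k$ is jointly convex, so $F_k$ is convex. For fixed $s\ge0$, $\Psi_k(\cdot,s)$ is $C^1$ and piecewise quadratic. The Hessian of its term $j=0$ has norm at most $w_0/(\theta N)=\kappa/4$. The other terms act on disjoint coordinates, and their Hessians have norms at most
$$c_j:=w_j/(\theta n_j)\le\kappa/4.$$
Thus $\frac\kappa4\|x\|_2^2-\Psi_k(x,s)$ is convex in $x$. Taking the supremum over $s$ shows that $\frac\kappa4\|x\|_2^2-F_k$ is convex. Hence $I\le\nabla^2P_k\le(1+\kappa/2)I\le\kappa I$.

Let $\hat x_i=-1+2/(1+c_j)$ for $i\in S_j$, $j\le k$, and let $\hat x_i=1$ otherwise. Then $\|\hat x\|_\infty\le1$ and $e_j(\hat x)=2/(1+c_j)>0$. By (3.2),
$$\sum_{j=1}^ke_j(\hat x)\le16\theta/\Lambda<\theta,\qquad d(\hat x)\le12\Lambda^{-4}<\theta.$$
Since
$$\partial_s\Psi_k(x,s)=1-\frac1\theta\sum_{j=0}^k\big(e_j(x)-s/w_j\big)_+,\tag{3.4}$$
the minimum over $s$ is attained at 0 for all $x$ near $\hat x$. There $F_k=\sum_{j=1}^kw_je_j^2/(2\theta)$ is quadratic. For small $\zeta$, convolution with the even density $\varphi$ therefore leaves its gradient at $\hat x$ unchanged. There are finitely many choices of $k$ and of the sets, so one $\zeta$ serves for all.

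For $i\in S_j$ with $j\le k$, we obtain $\partial_iP_k(\hat x)=-2+(1+c_j)e_j(\hat x)=0$. The other partial derivatives also vanish, so $\hat x$ is the equilibrium. $\square$

Call a point $z$ *blind to $S_k$* if $|\bar z_{S_k}-\bar z|\le\theta$.

**Lemma 3.2.** *Let $1\le k<K$, and let $z$ be blind to $S_{k+1}$. If $d(z)\ge4\theta$ or $e_k(z)\ge2\rho+8\theta$, then $P_{k+1}=P_k$ in a neighborhood of $z$.*

*Proof.* Write $d=d(z)$ and let $\|z'-z\|_\infty\le\theta$. Blindness gives $e_{k+1}(z')\le2+d+2\theta$. Let $s$ minimize $\Psi_k(z',\cdot)$ on $[0,\infty)$. The derivative (3.4) is nonnegative there, so
$$s\ge w_j(e_j(z')-\theta)\qquad(0\le j\le k).$$
If $d\ge4\theta$, then
$$s\ge w_0(d-3\theta)\ge w_0d/4\ge w_1d/\theta\ge w_{k+1}(2+d+2\theta).$$
If $d<4\theta$, then
$$s\ge w_k(2\rho+6\theta)\ge w_{k+1}(2+d+2\theta).$$
In both cases the additional term of $\Psi_{k+1}(z',s)$ vanishes. Since $\Psi_{k+1}\ge\Psi_k$, we get $F_{k+1}(z')=F_k(z')$. The claim follows from $\zeta\le\theta/2$. $\square$

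**Theorem 3.2.** *Under (3.1),*
$$\tau_1\ge2\Lambda-34\ln\Lambda-15,$$
$$\tau_M\ge\Lambda-17\ln\Lambda-8\qquad\text{whenever }\ln M\le\Lambda^{3/2}.$$
*Both bounds hold even for games in which all players have the same $C^\infty$ cost.*

*Proof.* Fix an algorithm, and draw $(S_1,\dots,S_K)$ uniformly among disjoint families of the prescribed sizes. Put
$$T=2\Lambda,\qquad\Delta=2(1-\rho)-13\theta\ge\frac2\Lambda-\frac{14}{\Lambda^2}>0,$$
$$A_k=\{z:d(z)\le4\theta,\ e_k(z)\le2\rho+8\theta\}.$$
For $z\in A_k$,
$$\bar z-\bar z_{S_k}\ge\Delta+\theta,\tag{3.5}$$
so no point of $A_k$ is blind to $S_k$.

*Step 1: a sequence of runs.* Let $t_0=0$, and let $Z^0$ stay at the algorithm's initial points. For $k\ge1$, choose a run $Z^k$ of the game $P_k$ that agrees with $Z^{k-1}$ on $[0,t_{k-1}]$. If none exists, choose any run of $P_k$. Let $t_k$ be the first time in $[t_{k-1},T]$ at which a probe of $Z^k$ lies in $A_k$, with $t_k=T$ if there is none. Make these choices so that $Z^k$ and $t_k$ depend only on $S_1,\dots,S_k$.

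*Step 2: the next group is not found by chance.* Let $\mathcal E$ be the event that, for each $0\le k<K$, all points visited by $Z^k$ during $[0,T]$ are blind to $S_{k+1}$.

Condition on $S_1,\dots,S_k$. Then $Z^k$ is fixed, and $S_{k+1}$ is a uniform subset of the set $U$ of unused players. A visited point $z$ satisfies $\|z\|_\infty\le3\Lambda$. By (3.2),
$$|\bar z_U-\bar z|\le36\Lambda^{-3}\le\theta/4.$$
By Lemma 2.2 and $n_{k+1}\ge\Lambda^8$, the probability that $|\bar z_{S_{k+1}}-\bar z_U|>\theta/4$ is at most $2e^{-\Lambda^2/288}$.

Apply this to each probe at all multiples of $\theta/4$ in $[0,T]$, of which there are at most $9\Lambda^3$. Within time $\theta/4$, the difference $\bar z_{S_{k+1}}-\bar z$ changes by at most $\theta/2$. Therefore
$$\Pr(\mathcal E^c)\le18M\Lambda^5e^{-\Lambda^2/288}<1/\Lambda.$$
Fix a family for which $\mathcal E$ holds.

*Step 3: the runs are consistent.* We show by induction that $Z^k=Z^{k-1}$ on $[0,t_{k-1}]$ and that $Z^k$ avoids $A_k$ on $[0,t_k)$. For $k=1$, agreement follows from the common initial points.

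Suppose agreement holds for $k$. Up to $t_{k-1}$, all probes of $Z^k$ are blind to $S_k$ and hence outside $A_k$. By the definition of $t_k$, we have $t_k>0$, and the probes avoid $A_k$ throughout $[0,t_k)$. If $k<K$, continuity and $\mathcal E$ show that Lemma 3.2 applies at every point visited during $[0,t_k]$. Definition 2.1 then gives agreement for $k+1$.

*Step 4: each stage takes time.* Suppose $t_k<T$. Some probe $z$ lies in $A_k$ at $t_k$ and was blind to $S_k$ at $t_{k-1}$. By (3.5), $\bar z-\bar z_{S_k}$ has increased by at least $\Delta$. Its rate is at most 2, so
$$t_k-t_{k-1}\ge\Delta/2.$$
If $M=1$ and $k\ge2$, the same probe lay in $A_{k-1}$ at $t_{k-1}$. At that time $\bar z\ge1-4\theta$, and blindness gives $e_k\ge2-5\theta$. Thus $e_k$, whose rate is at most 1, has decreased by at least $\Delta$. In this case
$$t_k-t_{k-1}\ge\Delta.$$

By Lemma 3.1, the equilibrium of $P_K$ lies in $A_K$, so $Z^K$ does not reach it before $t_K$. We have $t_K\ge\min\{T,K\Delta/2\}$ in general, and $t_K\ge\min\{T,(K-1)\Delta\}$ when $M=1$. Finally,
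$$(K-1)\Delta\ge2\Lambda-34\ln\Lambda-15,$$
which gives both bounds. $\square$

**Remark 3.1.** The distribution of $P_K$ does not depend on the algorithm. Consider a randomized algorithm that, for each seed, satisfies Definition 2.1 with one run per game. Averaging over the seed gives a game on which its settling time obeys the same lower bound with probability at least $1-1/\Lambda$.

## 4 Finite-time Nash equilibrium seeking with optimal settling time

For a parameter $r>0$, consider sign-gradient play with a leak toward the initial action:
$$\dot x_i\in-\frac v2\Big(\operatorname{Sign}\Gamma_i(x)+\frac{x_i}r\Big).\tag{4.1}$$
The right-hand side is upper semicontinuous with compact convex values. The cube $[-r,r]^N$ is invariant, and $|\dot x_i|\le v$ inside it. Solutions therefore exist and extend for all time, and they form a one-probe algorithm.

As in [10–12], we use the gap function
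$$G_r(x)=r\|\Gamma(x)\|_1+x^T\Gamma(x).$$
By (2.2),
$$G_r(x)\ge(r-\|x^*\|_\infty)\|\Gamma(x)\|_1+m\|x-x^*\|_2^2.\tag{4.2}$$

**Lemma 4.1.** *Under Assumption 2.1, solutions of (4.1) satisfy $\dot G_r\le-\frac v{2r}G_r$ almost everywhere. For $\gamma>0$, they satisfy*
$$\dot G_r\le-\frac v{2r}(G_r+m\gamma^2)$$
*at almost every time at which $\Gamma\ne0$ and $G_r\ge\gamma\|\Gamma\|_1$.*

*Proof.* Write $g=\Gamma(x(t))$ and $\dot x=-\frac v{2r}u$, where $u=r\sigma+x$ and $\sigma\in\operatorname{Sign}g$. Then $G_r=u^Tg$. Since $\dot g_i=0$ almost everywhere on $\{g_i=0\}$, we have $\frac d{dt}\|g\|_1=\sigma^T\dot g$ almost everywhere. Hence
$$\dot G_r=u^T\dot g+\dot x^Tg=-\frac v{2r}(u^THu+G_r)\le-\frac v{2r}(m\|u\|_2^2+G_r).$$
If $g\ne0$ and $\gamma\|g\|_1\le u^Tg$, then $\|u\|_2\ge\|u\|_\infty\ge\gamma$. $\square$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $r>R$.*

*(a) Every solution of (4.1) with $x(0)=0$ settles at $x^*$ by the time*
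$$\frac{2r}v\ln\Big(1+\frac{N\kappa\,rR}{(r-R)^2}\Big).$$

*(b) Replace $\Gamma_i(x)$ in (4.1) by $\Gamma_i(y_i)$, where the estimates follow (2.1) on a connected undirected graph with $N\ge2$ and $\min_i\delta_i>Nv$. This distributed algorithm satisfies $|\dot x_i|\le v$ and settles by the time*
$$T_e+\frac{2r}v\ln\Big(1+\frac{4N\kappa\,r^2}{(r-R)^2}\Big).$$

*Proof.* (a) By (4.2), Lemma 4.1 applies with $\gamma=r-R$ as long as $x\ne x^*$. The quantity $G_r+m\gamma^2$ then decays at exponential rate at least $v/(2r)$, and it is bounded below by $m\gamma^2$. Since $G_r(0)\le rRNL$, the equilibrium is reached by the stated time. Afterwards $G_r$ remains zero, so $x$ remains at $x^*$.

(b) The cube is invariant whatever the estimates are. Thus Lemma 2.1 applies with $\mu=\sqrt Nv$, and $x$ solves (4.1) from $T_e$ onward. At that time, (2.2) gives $G_r\le2r\|\Gamma\|_1\le4r^2NL$. The argument of (a) finishes the proof. $\square$

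The choices $r=2R$ and $r=(1+1/\Lambda)R$ in (a) give, respectively,
$$\tau_1\le4\ln(1+2N\kappa)\le10\Lambda,\qquad\tau_1\le2\Lambda+4\ln\Lambda+O(1).\tag{4.3}$$

The leading constant can also be attained without knowing $R$, provided that the two sums $\|\Gamma\|_1$ and $x^T\Gamma$ are shared. As in D-adaptation [15], the scale is increased only when the observations certify a lower bound on the distance to the solution.

If $\Gamma(0)=0$, the players do not move. Otherwise fix $0<\eta\le1$ and set
$$r_j=(1+\eta)^j\frac{\|\Gamma(0)\|_1}{NL},\qquad\gamma_j=\frac{\eta r_j}{1+\eta}.$$
In phase $j=0,1,\dots$, the players follow (4.1) with $r=r_j$ until $G_{r_j}\le\gamma_j\|\Gamma\|_1$. If $\Gamma=0$ at that moment, they stop. Otherwise they begin phase $j+1$.

**Theorem 4.2.** *Under Assumption 2.1, this algorithm has rate at most $v$ and settles by the time*
$$\frac{2(1+\eta)^2\|x^*\|_\infty}{v}\Big(\ln\frac{20N\kappa}{\eta^2}+\frac{\ln4}\eta\Big).$$
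*For $\Lambda\ge1$ and $\eta=\Lambda^{-1/2}$, this is $(2\Lambda+O(\sqrt\Lambda))\|x^*\|_\infty/v$.*

*Proof.* Put $D=\|x^*\|_\infty$, so that $r_0\le D$ by (2.2). In phase $j$ we have $\|x\|_\infty\le r_j$, which gives the rate bound.

Each phase starts with $G_{r_j}>\gamma_j\|\Gamma\|_1$. For $j=0$, this follows from $x=0$. At a switch we have $G_{r_j}=\gamma_j\|\Gamma\|_1>0$, and therefore
$$G_{r_{j+1}}=(\gamma_j+\gamma_{j+1})\|\Gamma\|_1=(2+\eta)G_{r_j}.$$
Consequently $V=G_{r_j}+m\gamma_j^2$ is multiplied by at most 4 at a switch. During phase $j$, Lemma 4.1 gives $\dot V\le-vV/(2r_j)$, while $V\ge m\gamma_j^2$. Each phase is thus finite.

At a switch, (4.2) gives $\gamma_j\ge r_j-D$, that is, $r_{j+1}\le(1+\eta)^2D$. Hence there is a last phase $J$. It ends at $x^*$, so $D\le r_J\le(1+\eta)^2D$. At all times $V\le5NLr_J^2$, and its final value is at least $m\eta^2r_J^2/4$.

Write the duration of phase $j$ as $2r_j\lambda_j/v$. Following $\ln V$ from the start of that phase to the end gives
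$$\sum_{i=j}^J\lambda_i\le\ln\frac{20N\kappa}{\eta^2}+(J-j)\ln4.$$
Multiply by $r_0$ for $j=0$ and by $r_j-r_{j-1}$ for $j\ge1$, and add. This yields
$$\sum_{j=0}^Jr_j\lambda_j\le r_J\ln\frac{20N\kappa}{\eta^2}+\ln4\sum_{j<J}r_j.$$
The last sum is at most $r_J/\eta$, which proves the bound. $\square$

The law (4.1) reserves half of the available rate for the leak. With many probes this loss can be avoided, because each probe need only arrive at one point of the trajectory.

**Theorem 4.3.** *If $N\kappa\ge3$ and $M\ge(N\kappa)^5$, then $\tau_M\le\Lambda+2\ln\Lambda+31$.*

*Proof.* Take $m=R=v=1$, and set
$$h=(N\kappa)^{-4},\qquad\nu=\kappa\sqrt h,\qquad n=\lceil(\Lambda+2\ln\Lambda)/h\rceil\le(N\kappa)^5.$$
Let $\phi(g)=\sum_i\sqrt{g_i^2+\nu^2}$. Starting from $\xi_0=0$, define
$$g_k=\Gamma(\xi_k),\qquad b_k=-\nabla\phi(g_k),\qquad\xi_{k+1}=(1-h)\xi_k+hb_k.$$
Both $b_k$ and $\xi_k$ lie in $[-1,1]^N$.

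Assign one probe to each $k=1,\dots,n$, with the action profile assigned to $n$. The probe for $k$ starts at 0 and has velocity $(1-h)^{k-1-j}b_j$ during $[jh,(j+1)h]$, for $0\le j<k$. It respects the rate bound and reaches $\xi_k$ at time $kh$. Thus $b_k$ is known when it is first needed.

Put $W_k=\phi(g_k)+\xi_k^Tg_k$, $\delta\xi=\xi_{k+1}-\xi_k$ and $\delta g=g_{k+1}-g_k$. Since $\nabla^2\phi\le I/\nu$,
$$W_{k+1}-W_k\le-(h^{-1}-1)\,\delta\xi^T\delta g+h(b_k-\xi_k)^Tg_k+\frac{\|\delta g\|_2^2}{2\nu}.$$
The first term is nonpositive by monotonicity. Also $\phi(g_k)+b_k^Tg_k\le N\nu$ and $\|\delta g\|_2^2\le4N\kappa^2h^2$. Hence
$$W_{k+1}\le(1-h)W_k+\frac{3h}{N\kappa}.$$
Using $W_0\le2N\kappa$ and (4.2), we obtain
$$\|\xi_n-x^*\|_2^2\le G_1(\xi_n)\le W_n\le2\Lambda^{-2}+3e^{-\Lambda}\le9\Lambda^{-2}.$$
At time $nh$, start (4.1) centered at $\xi_n$, with distance bound $3/\Lambda$ and $r=6/\Lambda$. By Theorem 4.1(a) and the first estimate in (4.3), it settles within another 30 time units. $\square$

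The preceding bounds combine as follows.

**Theorem 4.4.** *For all $N\ge1$ and $\kappa\ge2$,*
$$\tfrac1{11}\min\{N,\Lambda\}\le\tau_1\le\min\{N,10\Lambda\}.$$
*Under (3.1), $\tau_1=2\Lambda+O(\ln\Lambda)$. If also $5\Lambda\le\ln M\le\Lambda^{3/2}$, then $\tau_M=\Lambda+O(\ln\Lambda)$. The implied constants are absolute.*

*Proof.* By Theorems 3.1, 3.2, 4.3 and (4.3), only $\tau_1\le N$ remains. This is a direct application of Lemma 2.3 in the maximum norm. On reaching $p_k$, present the set
$$C_{k+1}=\{z:\Gamma(p_k)^T(p_k-z)\ge mL^{-2}\|\Gamma(p_k)\|_2^2\},$$
and move straight to $p_{k+1}$ at rate $v$. Every $C_k$ contains $x^*$, so the total length is at most $NR$. Moreover,
$$\|\Gamma(p_k)\|_2\le L^2m^{-1}\|p_{k+1}-p_k\|_2\to0.$$
The path therefore ends at $x^*$ by time $NR/v$. $\square$

## 5 Examples

With exact estimates and common parameters $0<\underline v\le v$, algorithm (4.2) of [1] reads
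$$\dot x_i\in-p(|\Gamma_i|)\operatorname{Sign}\Gamma_i,\qquad p(s)=\min\{v,\max\{\underline v,s\}\}.\tag{5.1}$$
The case $\underline v=v$ is the normalized gradient law (3.3) of that paper. The following quadratic games show that the gap between (5.1) and (4.1) is a property of the dynamics and cannot be closed by a better analysis. Write $\tilde x=x-x^*$.

**Example 5.1 (two players).** Let $a=\sqrt{L^2-m^2}$, $x^*=(R,R)^T$, and
$$f_1=\tfrac m2\tilde x_1^2+a\tilde x_1\tilde x_2,\qquad f_2=\tfrac m2\tilde x_2^2-a\tilde x_1\tilde x_2.$$
Put $\Phi(s)=\int_0^sp$. The Lyapunov function $V=\Phi(|\Gamma_1|)+\Phi(|\Gamma_2|)$ of [1] satisfies $\dot V=-m\|\dot x\|_2^2$ along (5.1).

Let $\omega=\Phi^{-1}(V)\ge\|\Gamma\|_\infty$. Then $p(\omega)\dot\omega\ge-2mp(\omega)^2$, so $\dot\omega\ge-2mv$. Since $\omega(0)\ge(m+a)R\ge LR$, the settling time is at least $\kappa R/(2v)$ for every $\underline v$.

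For $\kappa=10^4$, this is $5000R/v$. The law (4.1) with $r=2R$ settles within $43R/v$.

**Example 5.2 (fixed condition number).** Let $R=v=\underline v=1$ and $x^*=-1_N$. Divide the players into groups $B_0,\dots,B_K$ with $|B_k|=36^{K-k}$, so that $N\le37^K$. Set
$$f_i=\tfrac12\tilde x_i^2\quad(i\in B_0),\qquad f_i=\tfrac12\Big(\tilde x_i-\frac3{|B_{k-1}|}\sum_{j\in B_{k-1}}\tilde x_j\Big)^2\quad(i\in B_k,\ k\ge1).$$
Then $\|H-I\|_2\le1/2$, so Assumption 2.1 holds with $\kappa=3$. Given the preceding group, each equation in (5.1) is a scalar monotone inclusion. The solution is therefore unique.

With $s=1+t$ and $s_k=2(3/2)^k$, the solution is
$$\tilde x_i=\xi_k:=\big(\min\{s,s_k-s\}\big)_+\qquad(i\in B_k).$$
Indeed, for $k\ge1$, the difference $\xi_k-3\xi_{k-1}$ is negative for $s<s_k/2$, positive for $s_k/2<s<s_k$, and zero for $s\ge s_k$. The settling time is $2(3/2)^K-1\ge N^{1/9}$, because $(3/2)^9>37$. The law (4.1) with $r=2$ needs at most $4\ln(1+6N)$.

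## 6 Conclusion

For strongly monotone games with scalar actions, $\kappa\ge2$ and costs observed along the action trajectory, the optimal rate-limited settling time has order $\min\{N,\ln(N\kappa)\}R/v$. Adding a leak to the sign law of [1] reduces its worst-case time from polynomial to logarithmic. In the range (3.1), no one-probe algorithm improves the leading term of that law, and polynomially many probes gain at most a factor of two to leading order. The leading constant remains open outside (3.1), for example for fixed $\kappa$, and for $2\le M<(N\kappa)^5$.
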